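# Limitations of SGD for Multi-Index Models Without Gradient Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barzilai and Shamir recently gave a lower bound for vanilla stochastic gradient descent (SGD) on multi-index models that does not pass through statistical queries. It requires a small learning rate, a bounded gradient condition number, first-layer width $m\lesssim d^{1/4}$, and a small population gradient. We prove a self-normalized bound that implies their theorem for every learning rate, with smaller alignment and an optimal time horizon. For the correlation loss and information exponent $k\ge2$, it gives $\tilde\Omega(d^{k-1}/m^{k-2})$ samples for networks of any depth, with no condition number. For Gaussian inputs, a second argument covers every loss, every step size, momentum and mini-batches. Generative exponent $k$ then forces $\tilde\Omega(d^{k/2})$ samples up to width $\tilde\Theta(\sqrt d)$. Periodic targets force $\exp(\Omega(d-m))$ samples, and this exponent is sharp for the class of algorithms considered.

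**Keywords:** multi-index models, SGD, lower bounds, self-normalized processes

## 1 Introduction

Neural networks are usually trained by some form of SGD, yet few lower bounds apply to the algorithm as it is run. Most evidence of hardness comes from statistical queries (SQ; Kearns, 1998) or low-degree polynomials. For Gaussian multi-index models, these predict that $d^{k/2}$ samples are needed, where $k$ is the generative exponent (Damian et al., 2024, 2025). They also predict that periodic targets are exponentially hard (Shamir, 2018; Song et al., 2021). Neither prediction is a theorem about SGD, which on a suitably built network can emulate algorithms that break SQ bounds (Abbe and Sandon, 2020).

Ben Arous et al. (2021) analyzed spherical SGD directly, for a single weight vector and small steps. The closest work to ours is Barzilai and Shamir (2026), henceforth [BS]. To our knowledge it is the strongest result for vanilla SGD on general architectures. It shows that the first layer stays nearly orthogonal to the task subspace for about $1/\psi^2$ steps, where $\psi$ bounds the population gradient.

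That theorem is conditional on a bound for a *gradient condition number* $\kappa_T$, which [BS] verify only for sums of neurons that evolve separately. It also restricts the learning rate and needs $d\gtrsim\kappa_T^2m^2$. Since $\kappa_T\ge m$ always holds, this means $m\lesssim d^{1/4}$. Finally, the population gradient of the squared loss need not be small at zero alignment, and all their applications use the correlation loss. They leave open both the control of $\kappa_T$ and the extension beyond vanilla SGD.

Two other approaches are related. Rotation invariance alone gives lower bounds of order $d$ (Ng, 2004), and stronger ones under added gradient noise or cryptographic assumptions (Abbe and Boix-Adserà, 2022). Memory–sample tradeoffs are known for parities (Raz, 2016) and for problems such as non-Gaussian component analysis (Dudeja and Hsu, 2022; [MST]). These count the bits in the learner's entire state, so they do not apply when the weights are exact reals and the later layers are arbitrarily large.

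This leads to the following question:

> *Is a first layer of width less than $d$ already enough to make SGD fail, however the rest of the network, the loss and the step sizes are chosen?*

For several standard families of targets, we show that it is. Our contributions are these:

- In Section 4.1 we prove an alignment bound for sub-Gaussian inputs with no condition number (Theorem 1). It yields a strengthening of the main theorem of [BS] (Theorem 2).
- In Section 4.2 we prove a bound for rotation-invariant inputs whose hypotheses involve only the width and the data distribution (Theorem 3).
- In Section 5 we apply these methods. For periodic targets, we replace the $\exp(d^{1/3})$ bound of [BS] for two-layer networks by $\exp(\Omega(d-m))$ for all architectures and losses. We remove $\kappa_T$ from their bound for deep networks and improve its dependence on the width. We also prove the $d^{k/2}$ prediction for narrow networks, and a larger bound for Gaussian parities.

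## 2 Setting and Preliminaries

**Predictors.** As in [BS], a predictor is $f_\theta(x)=h(Wx;\bar\theta)$, where $W\in\mathbb R^{m\times d}$ and $\theta=(W,\bar\theta)$. The function $h$ may be a network of any size and depth.

**Targets.** The input $x\in\mathbb R^d$ has law $\mathcal D$. The conditional law of the label $y$ depends only on $Ux$, where $U\in\mathbb R^{p\times d}$ has orthonormal rows. This includes noiseless targets $y=\phi(Ux)$.

**Losses.** The population loss is $\mathcal L(\theta)=\mathbb E\,\ell(f_\theta(x),y)$. We write $\mathcal L_{\rm const}=\inf_a\mathbb E\,\ell(a,y)$ for the loss of the best constant. The correlation loss is $\ell(a,y)=-ay$.

**SGD.** The sample $(x_t,y_t)$ is independent of the past $\mathcal F_{t-1}$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Let $g_t\in\mathbb R^m$ be the gradient of the sample loss at $\theta_{t-1}$ with respect to $Wx$. Then

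$$W_t=W_{t-1}-\eta_t\,g_tx_t^\top,\qquad \nabla_W\mathcal L(\theta_{t-1})=\mathbb E_t[g_tx_t^\top].$$

The step size $\eta_t>0$ is $\mathcal F_{t-1}$-measurable. In Theorems 1, 2 and 5, $\bar\theta_t$ may follow any adapted rule.

**Notation.** $P_V$ is the orthogonal projector onto a subspace $V$, and a matrix used as a subspace stands for its row span. The *alignment* is $\rho(V)=\|P_VP_U\|_{\rm op}$, and $\rho_t=\rho(W_t)$. Throughout, $\delta\in(0,1/2)$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides logarithmic factors.

## 3 Capturing Hardness Without a Condition Number

This section is informal. Full proofs are in the appendices.

**Self-normalization.** A vector in the row span of $W_t$ has the form $w_0+\sum_sa_sx_s$. [BS] bound its component in a task direction using $\sup|a_s|$, and its norm using $\mathbb E_sa_s^2$. The mismatch between the two produces $\kappa_T$. We measure both against the realized sum $N=1/d+\sum_sa_s^2$. The component is about $\sqrt N$ and the norm is about $\sqrt{dN}$, so $N$ cancels.

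The supermartingale we use is standard for self-normalized processes (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). The resulting horizon agrees with the single-neuron signal-to-noise calculation of Damian et al. (2023).

**Other losses.** With the squared loss, $W$ can shrink within its own row span, and the norm estimate fails. We therefore track an orthonormal frame of the row span. Each step mixes one new random direction into the frame, and the mixing coefficients preserve total variance exactly.

The final weight of a sample depends on later samples, so the resulting sum is not a martingale. However, the network sees a sample only through $Wx$ and $y$, and these are nearly independent. Under a change of measure that makes them exactly independent, all coefficients can be revealed in advance, and a martingale reappears.

**Periodic targets.** Given a periodic label, the unseen part of the input lies on closely spaced parallel hyperplanes. Low-degree polynomials barely detect this, a phenomenon familiar from continuous LWE (Bruna et al., 2021). We replace the labels by independent ones, one at a time as in Lindeberg's method, and follow a polynomial test function backward in time.

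## 4 General Lower Bounds

### 4.1 Sub-Gaussian Inputs

The following conditions are implied by the input and initialization conditions used in [BS].

**Assumption 1 (Inputs).** For every unit vector $e$, $\mathbb E\exp(\langle e,x\rangle^2/K^2)\le2$. For some $\alpha\in(0,1]$, $\Pr(\|x\|^2<\alpha d)\le2e^{-\alpha d}$.

**Assumption 2 (Initialization).** The entries of $\sqrt d\,W_0$ are i.i.d. copies of a variable $Z$ with mean $0$, variance $1$ and $\mathbb E\exp(Z^2/K^2)\le2$.

The next quantity compares the drift of a step with its own noise.

**Definition 1.** For $\Gamma\ge1$ and $R>0$, the *signal* at step $t$ is

$$J_t(\Gamma,R)=\sup_{\|v\|\le R,\ \|e\|=1}\ \log\mathbb E_t\exp\big(a\langle e,x_t\rangle-\Gamma a^2\big),\qquad a=\eta_t\langle v,g_t\rangle .$$

Taking $v=0$ shows that $J_t\ge0$.

**Theorem 1.** *Under Assumptions 1 and 2, there are $C,c>0$ depending only on $K,\alpha$ with the following property. Let $T\in\mathbb N$, $H,\Gamma\ge1$ and $r\in(0,1]$. Put $L=\log(2TdH/\delta)$ and $X=c\,dr^2/\Gamma$, and suppose $X\ge C(mL+p)$. Then with probability at least $1-\delta$, we have $\rho_t\le r$ for every $0\le t\le T$ such that*

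$$\sum_{s\le t}J_s(\Gamma,dr/\Gamma)\le X\qquad\text{and}\qquad\eta_s\|g_s\|\le H\ \text{ for all }s\le t. \tag{1}$$

The size $H$ of the updates enters only through a logarithm. To compare with [BS], we add their last assumption.

**Assumption 3 (Bounded gradients).** Almost surely, $\|g_t\|\le G$ for all $t$.

Their condition number is $\kappa_T=G^2/\min_{t\le T}\lambda_{\min}(\mathbb E_t[g_tg_t^\top])$. Taking traces gives $\kappa_T\ge m$.

**Theorem 2.** *Under Assumptions 1–3, let $\eta_t\le\eta$. Let $\psi$ be nondecreasing with $\|\nabla_W\mathcal L(\theta)\|_{\rm op}\le\psi(\rho(W))$ for all $\theta$. Put $L=\log(2Td(1+\eta G)/\delta)$, and let $r\in(0,1]$ and $\bar\kappa\ge1$. There are $C,c>0$ depending only on $K,\alpha$ such that the following hold.*

*(a) For any $\eta$, if*

$$r^2\ge\frac{C\bar\kappa(mL+p)}d\qquad\text{and}\qquad T\le\frac{c\,G^2dr^2}{\bar\kappa\,\psi(r)^2},$$

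*then $\Pr(\kappa_T\le\bar\kappa\text{ and }\max_{t\le T}\rho_t>r)\le\delta$.*

*(b) With no condition on $\kappa_T$, if*

$$r^2\ge\frac{CL(mL+p)}d,\qquad\eta\le\frac1{Gdr}\qquad\text{and}\qquad T\le\frac{c\,r}{\eta\,\psi(r)},$$

*then $\Pr(\max_{t\le T}\rho_t>r)\le\delta$.*

Both theorems are proved in Appendix A. The main theorem of [BS] is the special case of (a) with $r^2=C'\bar\kappa mpL/d$ and $T\le1/\psi(r)^2$, where $C'$ may depend on $G$. (We read their conditioning on $\kappa_T\le\bar\kappa$ as a bound on the joint event, which is how they use it.) Part (a) improves on it in four ways:

- It drops the hypotheses $\eta\lesssim1/(\bar\kappa^2\sqrt{mdL})$ and $d\gtrsim\bar\kappa^2m^2L^2$.
- It replaces $mpL$ by $mL+p$ in the alignment.
- At their value of $r$, it lengthens the horizon by a factor of order $mpL$.
- It needs only the operator norm of the gradient, in place of the Frobenius norm.

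The horizon in (a) cannot be improved by more than a constant factor. Take Gaussian inputs, $f_\theta(x)=\langle w,x\rangle$ and the correlation loss. Let $y=\pm1$ be a noisy halfspace label with $\mathbb E[yx]=\psi u$ and $\|u\|=1$. Then $G=\kappa_T=1$ and $w_T=w_0+\eta\sum_ty_tx_t$. For $\eta\ge d^{-1/2}$ and $d^{-1/2}\le r\le1/2$, Chebyshev's inequality gives $\rho_T>r$ with probability $0.9$ once $T\ge Cdr^2/\psi^2$.

### 4.2 Arbitrary Losses and Optimizers

We now drop all conditions on the gradients and keep only the form of the update.

**Definition 2.** A *span learner of width $m$* has a random seed independent of the data. It starts from $W_0=B_0Q_0$, where $B_0\in\mathbb R^{m\times m}$ is a function of the seed, and $Q_0$ is an independent, uniformly random $m\times d$ matrix with orthonormal rows. It updates

$$W_t=M_tW_{t-1}+\mathbf a_tx_t^\top,$$

where $M_t\in\mathbb R^{m\times m}$ and $\mathbf a_t\in\mathbb R^m$ are measurable functions of the seed and $(W_{s-1}x_s,\|x_s\|,y_s)_{s\le t}$. Its predictor at time $t$ is any measurable function of $W_tx$, with population loss denoted $\mathcal L_t$.

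SGD on all layers, with Gaussian $W_0$ and independent $\bar\theta_0$, is a span learner for every architecture, loss and step-size rule. The learner can compute $W_tW_t^\top$, so weight decay, norm clipping and row normalization are included. Momentum and mini-batches of any size fit in width $2m$, with the extra rows used as an accumulator. In that case $t$ counts samples.

For an $m$-dimensional subspace $V$, write $x=P_Vx+\varrho\,\omega$, with $\varrho\ge0$ and $\omega$ a unit vector in $V^\perp$. Let $\Pi_V$ be the $L_2$ projection onto random variables of the form

$$F_0(P_Vx,\varrho)+\langle F_1(P_Vx,\varrho),\omega\rangle .$$

For a fixed label, every entry of a first-layer gradient has this form.

**Definition 3.** Let $(\phi_i)$ be an orthonormal basis of the mean-zero, square-integrable functions of $y$. Set

$$\Psi(V)^2=\sum_i\|\Pi_V\phi_i(y)\|_{L_2}^2,\qquad\Psi(r)=\sup\{\Psi(V):\dim V=m,\ \rho(V)\le r\}.$$

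**Theorem 3.** *Let $\mathcal D$ be rotation invariant with no atom at $0$. Let $m\le d/2$, $r\in(0,1]$ and $L=p+\log(2Td/\delta)$. There is a universal $C$ such that if*

$$dr^2\ge CL\big(m+L+T\,\Psi(r)^2\big),$$

*then every span learner of width $m$ satisfies the following with probability at least $1-\delta$. For all $t\le T$ we have $\rho_t\le r$, and $\mathcal L_t\ge\mathcal L_{\rm const}-\Psi(r)$ for every loss with values in $[0,1]$.*

The proof is in Appendix B. Boundedness is required only of the evaluation loss, and the training loss is unrestricted.

## 5 Applications

From now on $x\sim\mathcal N(0,I_d)$. The proofs are in Appendices C and D.

### 5.1 Hermite Polynomials

Let $\mathcal H_j(V)$ be the span of the degree-$j$ Hermite polynomials in orthonormal coordinates on $V$. The *information exponent* is the least $j\ge1$ such that $\mathbb E[yF(x)]\ne0$ for some $F\in\mathcal H_j(U)$ (Ben Arous et al., 2021). The *generative exponent* is the least $j\ge1$ such that $\mathbb E[F(x)\mid y]\not\equiv0$ for some such $F$ (Damian et al., 2024).

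### 5.2 Periodic Functions

**Theorem 4.** *There are universal $C,c>0$ such that the following hold whenever $n=d-m\ge C$.*

*(a) Let $\|u\|\ge\sqrt d$, and let $y$ be a possibly randomized function of $\langle u,x\rangle\bmod2\pi$. For every span learner of width $m$, with probability at least $1-e^{-cn}$, all $t\le e^{cn}$ and all nonnegative losses satisfy*

$$\operatorname{dist}(u,\operatorname{Row}W_t)^2\ge n/2\qquad\text{and}\qquad\mathcal L_t\ge(1-6e^{-n/4})\,\mathcal L_{\rm const}.$$

*(b) Let $m\ge2$. There is a span learner of width $m$ that, for every $u$ with $\|u\|=\sqrt d$ and $y=\sin\langle u,x\rangle$, reaches $\operatorname{dist}(u,\operatorname{Row}W_T)\le1$ with probability at least $2/3$, where $T\le e^{Cn}d\log d$.*

Thus span learners can locate $u$ with polynomially many samples exactly when $d-m=O(\log d)$.

For the sine target, (a) also bounds the correlation loss by $e^{-n/4}\|f_{\theta_t}\|_{L_2}$ in absolute value. In the two-layer setting of [BS], each neuron is a span learner of width one. A union bound therefore improves their $\exp(d^{1/3})$ steps to $e^{\Omega(d)}$, for $e^{\Omega(d)}$ neurons, any activation and any learning rate.

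### 5.3 Information Exponent Bounds for Deep Networks

**Theorem 5.** *Let $|y|\le1$, $\mathbb Ey=0$ and $\mathbb Ey^2\ge v_0>0$, with information exponent $k$. Run SGD on the correlation loss under Assumption 2, with any architecture and step sizes. Let $H\ge1$ and $L=\log(2dH/\delta)$. There are $C,c>0$ depending only on $k,v_0,K$ such that if*

$$CL(mL+p)/d\le r^2\le c/L,$$

*then with probability at least $1-\delta$,*

$$\rho_t\le r\qquad\text{and}\qquad|\mathcal L(\theta_t)|\le r^k\|f_{\theta_t}\|_{L_2}$$

*for every $t\le c\,d\,r^{4-2k}$ such that $\eta_s\|g_s\|\le H$ for all $s\le t$.*

For $k\ge2$ and polynomially bounded updates, the smallest admissible $r$ gives a lower bound of

$$\tilde\Omega\big(d^{k-1}/(m+p)^{k-2}\big),$$

valid up to $m+p=d/\operatorname{polylog}d$. The corresponding term in [BS] is $\tilde\Omega((d/(\bar\kappa mp))^{k-1})$, conditional on $\kappa_T\le\bar\kappa$, where necessarily $\bar\kappa\ge m$. Their proof also uses centered labels. We need no smoothness of the target.

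### 5.4 Bounds for Every Loss

**Theorem 6.** *Consider either of the following cases, where $k\ge2$, $L=\log(2d/\delta)$ and $r_0^2=CL(m+L)/d$.*

*(a) The generative exponent is $k$, and $r=\max(r_0,d^{-1/4})$.*

*(b) The label is $y=\prod_{i=1}^p\operatorname{sign}\langle u_i,x\rangle$, where $u_i$ are the rows of $U$. Here $k=p$ and $r=r_0$.*

*There are $C,c>0$ depending only on $k,p$ such that if $r_0\le1/2$, every span learner of width $m$ satisfies the following with probability at least $1-\delta$. For all $t\le c\,d\,r^{4-2k}/L$ we have $\rho_t\le r$, and $\mathcal L_t\ge\mathcal L_{\rm const}-Cr^{k-1}$ for every loss with values in $[0,1]$.*

For constant $\delta$, case (a) gives $\Omega(d^{k/2}/\log d)$ samples at all widths $m\lesssim\sqrt d/\log d$. The smoothed SGD of Damian et al. (2023) is a span learner of width one. It uses $\tilde O(d^{k/2})$ samples for single-index links with information exponent $k\ge3$ and polynomially bounded derivative. So (a) is optimal up to logarithms whenever the two exponents of such a link agree.

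Case (b) gives $\tilde\Omega(d^{p-1}/m^{p-2})$. For $p\ge3$ and small width, this exceeds the low-degree prediction $d^{p/2}$. The two cases differ in whether $\|x\|$ is useful to the learner. Joshi et al. (2025) identified this role of the norm within the SQ and low-degree frameworks; see Latourelle-Vigeant and Misiakiewicz (2026) for multi-index models.

## 6 Discussion and Open Questions

For the targets studied here, the failure of SGD does not depend on well-conditioned gradients. It follows from the width of the first layer and the form of its updates.

Several questions remain. We do not know the optimal dependence on $m$ in Theorems 5 and 6. The upper bound in Theorem 4 is for a span learner, and we do not claim that vanilla SGD attains it. Coordinatewise optimizers such as Adam, and repeated passes over a large dataset, fall outside Definition 2. Finally, a span learner of width $d$ sees the whole input, so lower bounds for wider networks must use properties of $h$.

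## Appendix A. Proofs of Theorems 1 and 2

### A.1 Concentration Results

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $s$ with probability at most $1/s$. We also use these standard facts (Vershynin, 2018, Chapters 2–5).

- The unit sphere of $\mathbb R^q$ has a $\gamma$-net of size at most $(1+2/\gamma)^q$. A vector norm is at most twice its maximum over a $1/2$-net. An operator norm is at most twice its maximum over a pair of $1/4$-nets.
- If $\mathbb Ee^{Z^2/K^2}\le2$, then $\mathbb Ee^Z\le\exp(\mathbb EZ+C_0K^2)$ for a universal $C_0$.
- If $\omega$ is uniform on $\mathbb S^{n-1}$ and $\|e\|\le1$, then $\Pr(|\langle e,\omega\rangle|>s)\le2e^{-ns^2/2}$.
- Under Assumption 2, with probability at least $1-2e^{-s}$, all singular values of $W_0$ are within $C_K\sqrt{(m+s)/d}$ of $1$.

**Lemma 7.** *Let $a,\zeta$ be possibly dependent random variables with $|a|\le A$ and $\mathbb Ee^{\zeta^2/K^2}\le2$. Let $I=\mathbb E\exp(a\zeta-\Gamma a^2)$.*

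*(a) If $\mathbb Ea^2\ge A^2/\kappa>0$ and $\Gamma\ge(8C_0+4)\kappa K^2$, then $I\le1+(\mathbb Ea\zeta)^2/(2A^2K^2)$.*

*(b) If $\Gamma\ge1$ and $\Gamma A^2\le1$, then $I\le1+\mathbb Ea\zeta+C_Ke^{-\Gamma/(8K^2)}$.*

*Proof.* (a) By convexity, $e^{-\Gamma a^2}\le1-(a^2/A^2)(1-e^{-\Gamma A^2})$. Hence

$$\mathbb Ee^{-\Gamma a^2}\le\exp\big(-\min(\Gamma A^2,1)/(2\kappa)\big).$$

Suppose $\Gamma A^2\ge1$. We have $a\zeta-\Gamma a^2\le\zeta^2/(2\Gamma)-\Gamma a^2/2$, so Cauchy–Schwarz and Jensen give $I\le\exp(K^2/(2\Gamma)-1/(4\kappa))\le1$.

Suppose $\Gamma A^2<1$. Then

$$I\le\big(\mathbb Ee^{2a\zeta}\,\mathbb Ee^{-\Gamma a^2}\big)^{1/2}\le\exp\Big(\mathbb Ea\zeta+2C_0A^2K^2-\frac{\Gamma A^2}{4\kappa}\Big)\le\exp(\mathbb Ea\zeta-A^2K^2).$$

The last exponent is at most $s=(\mathbb Ea\zeta)^2/(4A^2K^2)$. Since $|\mathbb Ea\zeta|\le AK$, we have $s\le1/4$, and so $e^s\le1+2s$.

(b) If $|\zeta|\le\sqrt\Gamma/2$, then $|a\zeta|\le1/2$ and $(a\zeta)^2\le\Gamma a^2$. The inequality $e^{s-s^2}\le1+s$ for $s\ge-1/2$ bounds the integrand by $1+a\zeta$. Otherwise the integrand is at most $1+a\zeta+e^{|\zeta|}$. Cauchy–Schwarz bounds $\mathbb E[e^{|\zeta|};|\zeta|>\sqrt\Gamma/2]$ as required. ∎

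### A.2 Proof of Theorem 1

Set $\epsilon=\sqrt\alpha/60$, $c=\epsilon^2$ and $R=dr/\Gamma$. Constants $C_i$ depend only on $K,\alpha$, and $C$ is chosen last. The hypothesis gives $mL+p\le dr^2/C$, and in particular $r\ge d^{-1/2}$. Call $t\le T$ *admissible* if it satisfies (1).

**A good event.** By a net argument, a fixed projector $P$ of rank at most $q$ satisfies $\Pr(\|Px\|^2>4K^2(2q+s))\le2e^{-s}$. Apply this conditionally to $I$ and to $P_{W_{s-1}}$. Also, $\langle v,W_0e\rangle$ is $O(K/\sqrt d)$-sub-Gaussian for fixed unit vectors $v,e$. So with probability at least $1-\delta/2$:

- all singular values of $W_0$ lie in $[1/2,2]$, and $\|W_0U^\top\|_{\rm op}\le C_1\sqrt{(m+p+L)/d}\le\epsilon r$;
- for all $s\le T$, $\|x_s\|\le C_1\sqrt d$ and $\|(I-P_{W_{s-1}})x_s\|^2\ge\alpha d/2$.

On this event, $\|W_t\|_{\rm op}\le2+C_1TH\sqrt d$ for admissible $t$. Let $\mathcal V$ be a net of $\mathbb S^{m-1}$ with radius $\epsilon r/(2+C_1TH\sqrt d)$ and size at most $e^{C_2mL}$.

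**The self-normalized estimate.** For $v\in\mathcal V$, put

$$w_s=W_s^\top v,\qquad a_s=-\eta_s\langle v,g_s\rangle,\qquad N_t=\frac1d+\sum_{s\le t}a_s^2,$$

so that $w_s=w_{s-1}+a_sx_s$. Let $(e_s)$ be a predictable sequence of unit or zero vectors, and let $0<\lambda\le R$. By Definition 1,

$$\exp\sum_{s\le t}\big(\lambda a_s\langle e_s,x_s\rangle-\Gamma\lambda^2a_s^2-J_s\big)$$

is a supermartingale. With probability at least $1-e^{-X}$ it never exceeds $e^X$. In that case, for all admissible $t$ and all $t'\le t$,

$$\sum_{s\le t'}a_s\langle e_s,x_s\rangle\le\Gamma\lambda N_t+2X/\lambda .$$

For admissible $t$ we have $1/d\le N_t\le2TH^2$. Hence $\lambda^*=\sqrt{X/(\Gamma N_t)}$ lies in $[\epsilon R/\sqrt{2dTH^2},\ \epsilon R]$. A fixed grid of $C_3L$ values $R2^{-j}$ therefore contains some $\lambda\in[\lambda^*/2,\lambda^*]$. That choice gives

$$\max_{t'\le t}\sum_{s\le t'}a_s\langle e_s,x_s\rangle\le5\sqrt{\Gamma XN_t}=5\epsilon r\sqrt{dN_t}=:\Delta_t. \tag{2}$$

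We take a union bound over the grid, over $v\in\mathcal V$, and over $5^p+2$ sequences $(e_s)$. These are the constant sequences from a $1/2$-net of the unit sphere of $\operatorname{Row}U$, and the two sequences $\pm\hat w_{s-1}$, where $\hat w=w/\|w\|$ and $\hat0=0$. The total failure probability is at most $e^{C_4(mL+p)-X}\le\delta/2$.

Work on the intersection of the good events, and fix an admissible $t$ and $v\in\mathcal V$.

**Upper bounding the task component.** By (2) and $dN_t\ge1$,

$$\|Uw_t\|\le\epsilon r+2\Delta_t\le11\epsilon r\sqrt{dN_t}.$$

**Lower bounding the norm.** Let $D_s=\|w_s\|-\langle\hat w_{s-1},w_s\rangle\ge0$. Then

$$\|w_s\|=\|w_{s-1}\|+a_s\langle\hat w_{s-1},x_s\rangle+D_s .$$

Put $Y=\|w_0\|+\sum_{s\le t}D_s+\Delta_t$. By (2), $\|w_s\|\le Y$ for all $s\le t$, and $\|w_t\|\ge Y-2\Delta_t$. Since $w_{s-1}\in\operatorname{Row}W_{s-1}$,

$$2YD_s\ge\|w_s\|^2-\langle\hat w_{s-1},w_s\rangle^2\ge\|(I-P_{W_{s-1}})w_s\|^2\ge\alpha d\,a_s^2/2 .$$

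Summing gives $Y^2\ge\|w_0\|^2+\sum_{s\le t}YD_s\ge\alpha dN_t/4$, that is, $Y\ge30\epsilon\sqrt{dN_t}$. Therefore $\|w_t\|\ge20\epsilon\sqrt{dN_t}$.

**Conclusion.** For any unit $v'$, there is $v\in\mathcal V$ with $\|W_t^\top(v'-v)\|\le\epsilon r$. It follows that $\|UW_t^\top v'\|/\|W_t^\top v'\|\le12r/19$. Taking the supremum over $v'$ gives $\rho_t\le r$. ∎

We will apply the theorem by induction on $t$. On its event, if $J_s\le X/T$ whenever $\rho_{s-1}\le r$, then $\rho_t\le r$ for all $t\le T$ up to which the updates are bounded by $H$.

### A.3 Proof of Theorem 2

Take $H=1+\eta G$ and suppose $\rho_{t-1}\le r$. For $a=\eta_t\langle v,g_t\rangle$ and $\zeta=\langle e,x_t\rangle$, we have

$$|a|\le A:=\eta_tG\|v\|,\qquad|\mathbb E_ta\zeta|\le\eta_t\|v\|\psi(r).$$

(a) Take $\Gamma=C_1\bar\kappa$ with $C_1$ large. On $\{\kappa_T\le\bar\kappa\}$ we have $\mathbb E_ta^2\ge A^2/\bar\kappa$. Lemma 7(a) gives $J_t\le\psi(r)^2/(2K^2G^2)\le X/T$.

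(b) Take $\Gamma=C_1L$. For $\|v\|\le dr/\Gamma$ we have $A\le1/\Gamma$. Lemma 7(b) gives $J_t\le\eta\,dr\,\psi(r)/\Gamma+1/T\le X/T$.

In both cases the lower bound on $r$ gives the hypothesis of Theorem 1, and the induction applies. ∎

## Appendix B. Proof of Theorem 3

### B.1 Reduction to Orthonormal Frames

Let $n=d-m\ge1$. We construct matrices $Q_t$ with orthonormal rows such that $W_t=B_tQ_t$. Given $Q_{t-1}$, write

$$z_t=Q_{t-1}x_t,\qquad x_t=Q_{t-1}^\top z_t+\varrho_t\omega_t,\qquad O_t=(z_t,\varrho_t,y_t).$$

Given the past, $\omega_t$ is uniform on the unit sphere orthogonal to $\operatorname{Row}Q_{t-1}$. It is independent of $(z_t,\varrho_t)$, whose law does not depend on the past. Let $\mathcal O_t$ consist of the seed and $O_1,\dots,O_t$. The update reads

$$W_t=\big[\,M_tB_{t-1}+\mathbf a_tz_t^\top,\ \ \varrho_t\mathbf a_t\,\big]\begin{pmatrix}Q_{t-1}\\ \omega_t^\top\end{pmatrix}.$$

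By Gram–Schmidt, factor the left matrix as $B_t[A_t,b_t]$, where $[A_t,b_t]\in\mathbb R^{m\times(m+1)}$ has orthonormal rows. Set $Q_t=A_tQ_{t-1}+b_t\omega_t^\top$.

We have $W_{t-1}x_t=B_{t-1}z_t$ and $\|x_t\|^2=\|z_t\|^2+\varrho_t^2$. By induction, **$A_t,b_t,B_t$ are functions of $\mathcal O_t$ alone**.

Put $S_t=Q_tU^\top$ and $\zeta_t=U\omega_t$. Then $\rho_t\le\rho(Q_t)=\|S_t\|_{\rm op}$, and

$$S_t=A_tS_{t-1}+b_t\zeta_t^\top=A_t\cdots A_1S_0+\sum_{s\le t}c_{t,s}\zeta_s^\top,\qquad c_{t,s}=A_t\cdots A_{s+1}b_s. \tag{3}$$

Telescoping the identities $A_sA_s^\top+b_sb_s^\top=I$ gives

$$\|A_t\cdots A_1\|_{\rm op}\le1,\qquad\sum_{s\le t}c_{t,s}c_{t,s}^\top\preceq I. \tag{4}$$

Let $\nu$ be the product of the law of $(z,\varrho)$ and the law of $y$.

**Lemma 8.** *Fix a frame $Q$ with $\Psi(Q)<\infty$. The law of $O=(z,\varrho,y)$ has a density $\lambda=\lambda_Q$ with respect to $\nu$. With $\mu=\mathbb E[\omega\mid O]$,*

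$$\|\lambda-1\|^2_{L_2(\nu)}+n\|\lambda\mu\|_{L_2(\nu)}^2=\Psi(Q)^2 .$$

*Proof.* Since $\mathbb E\,\omega\omega^\top=(I-P_Q)/n$, the projection is the orthogonal sum

$$\Pi_QF=\mathbb E[F\mid z,\varrho]+n\langle\mathbb E[F\omega\mid z,\varrho],\omega\rangle. \tag{5}$$

Let $f_i=\mathbb E[\phi_i(y)\mid z,\varrho]$ and $\mathbf f_i=\mathbb E[\phi_i(y)\omega\mid z,\varrho]$. Then $\Psi(Q)^2=\sum_i(\|f_i\|_{L_2}^2+n\|\mathbf f_i\|_{L_2}^2)$. So the series $1+\sum_i\phi_i(y)f_i$ and $\sum_i\phi_i(y)\mathbf f_i$ converge in $L_2(\nu)$.

Expanding the indicator of a set of labels in the basis $1,\phi_1,\phi_2,\dots$ shows that their $\nu$-integrals over any product set $E$ are $\Pr(O\in E)$ and $\mathbb E[\omega;O\in E]$. They therefore equal $\lambda$ and $\lambda\mu$. Parseval's identity finishes the proof. ∎

### B.2 Proof of the Theorem

Let $\chi=\Psi(r)^2$, and let $\tau$ be the first $t$ with $\|S_t\|_{\rm op}>r$. Choose $\beta^2=C_1L/d\ge1/d$ so that $\Pr(\|\zeta_t\|>\beta\mid\mathcal F_{t-1})\le\delta/(5Td)$. This is possible by a net argument, since $n\ge d/2$.

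Fix a jointly measurable version $\mathsf K(\cdot\mid Q,O)$ of the conditional law of $\omega$, always supported on unit vectors orthogonal to $\operatorname{Row}Q$. Put $\bar\zeta_t=\zeta_t\mathbf 1\{\|\zeta_t\|\le\beta\}$. Let $\bar\mu_t$ be its mean under $\mathsf K(\cdot\mid Q_{t-1},O_t)$, and define

$$Z_t=\sum_{s\le t}c_{t,s}(\bar\zeta_s-\bar\mu_s)^\top,\qquad\Lambda_t=\prod_{s\le t}\lambda_{Q_{s-1}}(O_s),$$

the latter for $t\le\tau$.

**Four events.** Each of the following has probability at least $1-\delta/5$.

1. $\|S_0\|_{\rm op}\le r/3$.
2. $\bar\zeta_t=\zeta_t$ for all $t\le T$.
3. $\Lambda_t\le5e^{T\chi}/\delta$ for all $t\le\min(\tau,T)$.
4. $\sum_{t\le\min(\tau,T)}\|\bar\mu_t\|^2\le r^2/9$.

The first follows from a net argument, and the second from the choice of $\beta$. For the third, Lemma 8 gives $\mathbb E_t\lambda_{Q_{t-1}}(O_t)=\|\lambda\|^2_{L_2(\nu)}\le1+\chi$ when $t\le\tau$, so Ville's inequality applies.

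For the fourth, let $t\le\tau$ and condition on the past. By Lemma 8,

$$\Pr(\lambda<\tfrac12)\le\tfrac12\nu(\lambda<\tfrac12)\le2\chi,\qquad\mathbb E_t\big[\|\mu\|^2;\lambda\ge\tfrac12\big]\le2\|\lambda\mu\|^2_{L_2(\nu)}\le2\chi/n .$$

Also $\|\bar\mu_t\|\le\beta$ and $\|\bar\mu_t\|\le\|\mu\|+\mathsf K(\|\zeta_t\|>\beta)$. Hence

$$\mathbb E_t\|\bar\mu_t\|^2\le2\beta^2\chi+\frac{4\chi}n+\frac{2\delta}{5Td}\le\beta^2\Big(10\chi+\frac1T\Big).$$

Apply $e^s\le1+2s$ to $s=\|\bar\mu_t\|^2/\beta^2\in[0,1]$, and then Markov's inequality. With probability at least $1-\delta/5$, the sum is at most $\beta^2(20T\chi+2+\log(5/\delta))\le r^2/9$.

If all four events hold and $\tau=t\le T$, then $t\ge1$, and (3) and (4) force $\|Z_t\|_{\rm op}>r/3$.

**Change of measure.** Define a law $\widetilde\Pr$ as follows. Draw the seed and $Q_0$ as before. Independently, draw $O_1,\dots,O_T$ i.i.d. from $\nu$. Then draw $\omega_t\sim\mathsf K(\cdot\mid Q_{t-1},O_t)$ in order, updating $Q_t$ by the same rule. On $\{\tau\ge t\}$, the true law of the first $t$ steps has density $\Lambda_t$ with respect to $\widetilde\Pr$.

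Under $\widetilde\Pr$, condition on $Q_0$ and $\mathcal O_T$. The vectors $c_{t,s}$ are now deterministic, and the $\bar\zeta_s-\bar\mu_s$ are martingale differences of norm at most $2\beta$. Azuma's inequality, (4) and a pair of $1/4$-nets give

$$\widetilde\Pr(\|Z_t\|_{\rm op}>r/3)\le9^{m+p}\exp\big(-r^2/(288\beta^2)\big).$$

So the probability that all four events hold and $\tau\le T$ is at most

$$T\cdot\frac{5e^{T\chi}}\delta\cdot9^{m+p}\exp\Big(-\frac{dr^2}{288C_1L}\Big)\le\frac\delta5 .$$

Thus $\Pr(\tau\le T)\le\delta$.

**The loss.** The predictor at time $t$ is a function of $Q_tx$. Under $\nu$ it is independent of the label, so its loss is at least $\mathcal L_{\rm const}$. For $t<\tau$, passing to the true law changes a $[0,1]$-valued loss by at most $\|\lambda_{Q_t}-1\|_{L_2(\nu)}\le\Psi(r)$. ∎

## Appendix C. Hermite Polynomials and Bounds on $\Psi$

Norms of functions in this appendix are $L_2$ norms. We use three standard facts about $F\in\mathcal H_j(V)$ (see Janson, 1997).

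- **(H1)** $\mathbb E[F\mid P_{V'}x]$ lies in $\mathcal H_j(V')$ and has norm at most $\|P_VP_{V'}\|_{\rm op}^j\|F\|$.
- **(H2)** Directional derivatives of $F$ lie in $\mathcal H_{j-1}(V)$, and $\|\nabla F\|^2=j\|F\|^2$.
- **(H3)** If $\|e\|\le1$, then $\|\langle e,x\rangle F\|^2\le(2j+1)\|F\|^2$.

Fix $V$ with $\rho(V)\le r\le1/2$ and codimension $n\ge\max(d/2,6p+7)$. Write $x=z+x^\perp$ with $z=P_Vx$. Let $\Pi_0F$ and $\Pi_1F$ be the two terms of (5). Constants depend only on $k$ and $p$.

**Lemma 9.** *For a polynomial $F$, $\|\Pi_1F\|\le\|\Pi_0\nabla F\|$.*

*Proof.* Averaging $F\omega$ over $\omega$ gives a polynomial in $(z,\varrho)$ that is odd in $\varrho$. So $\Pi_1F=\langle b(z,\varrho^2),x^\perp\rangle$ for a polynomial $b$ with values in $V^\perp$.

Let $\partial$ denote differentiation in the second argument, and set $\gamma=\sum_{i\ge0}(2\partial)^ib$, a finite sum. The Jacobian of $\gamma$ in $x^\perp$ is $D\gamma=2(\partial\gamma)(x^\perp)^\top$. Hence

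$$\langle\gamma,x^\perp\rangle-\operatorname{tr}D\gamma=\langle\gamma-2\partial\gamma,x^\perp\rangle=\Pi_1F .$$

Gaussian integration by parts now gives two identities:

$$\|\Pi_1F\|^2=\|\gamma\|^2+\mathbb E\operatorname{tr}\big((D\gamma)^2\big),\qquad\|\Pi_1F\|^2=\mathbb E[F\,\Pi_1F]=\mathbb E\langle\nabla F,\gamma\rangle .$$

Since $\operatorname{tr}((D\gamma)^2)=4\langle\partial\gamma,x^\perp\rangle^2\ge0$, the first gives $\|\gamma\|\le\|\Pi_1F\|$. Since $\gamma$ is a function of $(z,\varrho)$, the second gives $\|\Pi_1F\|^2\le\|\Pi_0\nabla F\|\,\|\gamma\|$. ∎

**Lemma 10.** *For $k\ge2$, the restriction of $\Pi_V$ to $\bigoplus_{j\ge k}\mathcal H_j(U)$ has squared Hilbert–Schmidt norm at most $C(r^2+d^{-1/2})^{k-1}$. If the generative exponent is $k$, the same bound holds for $\Psi(V)^2$.*

*Proof.* Let $\mathsf R$ be a uniformly random orthogonal map fixing $V$ pointwise, and let $\sigma=\|U\mathsf RU^\top\|_{\rm op}$. Then $\Pi_0F=\mathbb E_{\mathsf R}[F\circ\mathsf R]$. For $F\in\mathcal H_j(U)$, (H1) gives

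$$\|\Pi_0F\|^2=\mathbb E_{\mathsf R}\langle F,F\circ\mathsf R\rangle\le\mathbb E[\sigma^j]\,\|F\|^2 .$$

By Lemma 9 and (H2), $\|\Pi_1F\|^2\le j\,\mathbb E[\sigma^{j-1}]\|F\|^2$. Since $\dim\mathcal H_j(U)=\binom{j+p-1}j$, the squared Hilbert–Schmidt norm is at most

$$\mathbb E\sum_{j\ge k}(j+1)\binom{j+p-1}j\sigma^{j-1}\le C\,\mathbb E\frac{\sigma^{k-1}}{(1-\sigma)^{p+1}}. \tag{6}$$

Let $E=(I-P_V)\operatorname{Row}U$ and $\sigma_0=\|P_E\mathsf RP_E\|_{\rm op}$. For unit vectors $a,b\in\operatorname{Row}U$,

$$\langle a,\mathsf Rb\rangle\le\|P_Va\|\|P_Vb\|+\sigma_0\|a^\perp\|\|b^\perp\|\le(1-\sigma_0)r^2+\sigma_0 .$$

So $\sigma\le r^2+\sigma_0$ and $1-\sigma\ge\frac34(1-\sigma_0)$. A net argument gives $\Pr(\sigma_0>s)\le2\cdot9^{2p}e^{-ns^2/8}$, and hence $\mathbb E\sigma_0^{2k-2}\le Cd^{1-k}$.

Next let $\epsilon\le1/16$, and fix a $\sqrt\epsilon$-net of the unit sphere of $E$. If $\sigma_0\ge1-\epsilon$, two net points satisfy $\|\mathsf Rb-a\|\le4\sqrt\epsilon$. A cap of chordal radius $s\le1$ in $\mathbb S^{n-1}$ has measure at most $s^{n-1}$. Thus

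$$\Pr(\sigma_0\ge1-\epsilon)\le(3/\sqrt\epsilon)^{2p}(4\sqrt\epsilon)^{6p+6}\le C\epsilon^{2p+3},$$

and $\mathbb E(1-\sigma_0)^{-2p-2}\le C$. Cauchy–Schwarz in (6) proves the first claim.

For the second, the map $\phi\mapsto\mathbb E[\phi(y)\mid x]$ is a contraction from mean-zero functions of $y$ into $\bigoplus_{j\ge k}\mathcal H_j(U)$. By definition, $\Psi(V)$ is the Hilbert–Schmidt norm of its composition with $\Pi_V$. ∎

**Lemma 11.** *For $y=\prod_{i\le p}\operatorname{sign}\langle u_i,x\rangle$ and $r\ge d^{-1/2}$, we have $\Psi(V)\le Cr^{p-1}$.*

*Proof.* Here $\Psi(V)=\|\Pi_Vy\|$. Write $y=F+F'$, where $F$ collects the Hermite components of degree less than $2p$. Lemma 10 gives

$$\|\Pi_VF'\|^2\le C(r^2+d^{-1/2})^{2p-1}\le C'r^{2p-1}.$$

The polynomial $F$ has coefficients bounded in terms of $p$, and it is odd in each variable $t_i=\langle u_i,x\rangle$. We claim that a monomial in $t_1,\dots,t_p$ of degree less than $2p$ with $q$ odd exponents has $\Pi_0$-projection of norm at most $Cr^q$.

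Substitute $t_i=\langle u_i,z\rangle+\varrho\langle u_i^\perp,\omega\rangle$ and average over $\omega$. By Wick's formula on the sphere, the result is a sum over partial pairings of the factors. A term with $l$ pairs consists of:

- a scalar at most $(\varrho^2/n)^l$, which has bounded moments;
- a factor $\langle u_i,z\rangle$ for each unpaired $t_i$, which is a centered Gaussian of variance at most $r^2$;
- a factor $\langle u_i^\perp,u_j^\perp\rangle$ for each pair, which is at most $1$ if $i=j$, and has absolute value $|\langle P_Vu_i,P_Vu_j\rangle|\le r^2$ otherwise.

An index with odd exponent occurs at least once unpaired or paired with a different index. Each such index therefore contributes a factor $r$, which proves the claim.

It follows that $\|\Pi_0F\|\le Cr^p$ and $\|\Pi_0\nabla F\|\le Cr^{p-1}$. Lemma 9 finishes the proof. ∎

## Appendix D. Proofs for Section 5

### D.1 Periodic Functions: Proof of Theorem 4

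Let $\xi$ be one coordinate of a uniform point on $\mathbb S^{n-1}$. Its density is $\varpi(s)=c_n(1-s^2)^N$ on $[-1,1]$ and zero elsewhere, where $N=(n-3)/2$.

**Lemma 12.** *Let $n$ be large, $\Omega\ge n/2$ and $s_0\in\mathbb R$. Let $F$ be a polynomial of degree $D\le n/100$ that is nonnegative on $[-1,1]$. Then*

$$\frac{2\pi}\Omega\sum_{j\in\mathbb Z}(F\varpi)\Big(s_0+\frac{2\pi j}\Omega\Big)\le(1+e^{-n/20})\,\mathbb EF(\xi).$$

*Proof.* By Poisson summation, it suffices to show that $2\sum_{l\ge1}|I_l|\le e^{-n/20}\,\mathbb EF(\xi)$, where $I_l=\int_{-1}^1F(s)\varpi(s)e^{il\Omega s}\,ds$.

We first bound $F$ on the complex unit disc. The Legendre polynomials satisfy $|P_j|\le1$ on $[-1,1]$. By Laplace's integral formula, $|P_j(s)|\le(|s|+\sqrt{|s|^2+1})^j\le21^j$ for complex $|s|\le10$. Expanding $F(s/10)$ in this basis and using $F\ge0$, we get

$$c_n\sup_{|\zeta|\le1}|F(\zeta)|\le5(D+1)^221^D\,c_n\int_{-0.1}^{0.1}F\le5(D+1)^221^D\,0.99^{-N}\,\mathbb EF(\xi).$$

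Now move the path of integration in $I_l$ to $\zeta(s)=s+\frac25i(1-|s|)$, $s\in[-1,1]$. This path lies in the unit disc and has length at most $3$. On it, $|1-\zeta^2|\le\frac{29}{25}(1-s^2)$. Since $\Omega\ge N$,

$$\big|(1-\zeta^2)^Ne^{il\Omega\zeta}\big|\le E_l(s)^N,\qquad E_l(s)=\tfrac{29}{25}(1-s^2)\,e^{-2l(1-|s|)/5}.$$

We have $E_l(s)\le\exp(\frac4{25}-s^2-\frac25+\frac25|s|)\le e^{-1/5}$. Using $1-s^2\le2(1-|s|)$, we also have $E_l(s)\le3/l$. So $E_l^N\le9l^{-2}e^{-(N-2)/5}$, and

$$2\sum_{l\ge1}|I_l|\le C(D+1)^2\,21^D\,0.99^{-N}e^{-N/5}\,\mathbb EF(\xi)\le C'n^2e^{-0.06n}\,\mathbb EF(\xi).$$

This is at most $e^{-n/20}\,\mathbb EF(\xi)$ for large $n$. ∎

**Proof of (a).** For the distance bound we may give the learner $y=\langle u,x\rangle\bmod2\pi$, since it can simulate the original label using its seed. Use the frames of Appendix B.1 with $U=u^\top/\|u\|$. Then $S_t\in\mathbb R^m$, and

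$$S_t=A_tS_{t-1}+b_t\sqrt{1-\|S_{t-1}\|^2}\,\xi_t,\qquad y_t=\big(\|u\|\langle S_{t-1},z_t\rangle+\Omega_t\xi_t\big)\bmod2\pi .$$

Here $\Omega_t=\|u\|\varrho_t\sqrt{1-\|S_{t-1}\|^2}$, and $\xi_t$ has density $\varpi$, independently of $(z_t,\varrho_t)$ and the past.

Call $S$ *safe* if $1-\|S\|^2\ge n/(2d)$. If $S_t$ is safe, then $\operatorname{dist}(u,\operatorname{Row}W_t)^2\ge n/2$. Let $\mathcal G_t$ be the event that $S_0,\dots,S_{t-1}$ are safe and $\varrho_1^2,\dots,\varrho_t^2\ge n/2$. On $\mathcal G_t$ we have $\Omega_t\ge n/2$.

*The test function.* Let $\pi_m$ be the law of the first $m$ coordinates of a uniform point on $\mathbb S^{d-1}$. For $q=\lfloor c_1n\rfloor$ with $c_1\le1/400$, set

$$\Phi(S)=\Big(1-\frac dn(1-\|S\|^2)\Big)^{2q}.$$

Then $\Phi\ge4^{-q}$ at every unsafe point. If $S\sim\pi_m$ and $Y\sim\chi^2_d$ are independent, then $Y(1-\|S\|^2)\sim\chi_n^2$. Jensen's inequality in $Y$ and Bernstein's inequality give

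$$\mathbb E_{\pi_m}\Phi\le\mathbb E(1-\chi_n^2/n)^{2q}\le(C_1q/n)^q\le(4e)^{-q},$$

for $c_1$ small enough.

*Backward evolution.* Fix $t^*\le e^{n/20}$, and put $\Phi_{t^*}(\mathcal O_{t^*},S)=\Phi(S)$. For $\|S\|\le1$, define

$$\Phi_{t-1}(\mathcal O_{t-1},S)=\mathbb E^0\,\Phi_t\big(\mathcal O_t,\ A_tS+b_t\sqrt{1-\|S\|^2}\,\xi\big).$$

Under $\mathbb E^0$, the pair $(z_t,\varrho_t)$ has its usual law, $y_t$ is uniform on $[0,2\pi)$, $\xi$ has density $\varpi$, and these three are independent. Two properties follow by backward induction.

First, $\Phi_t(\mathcal O_t,\cdot)$ is a polynomial of degree at most $4q$ that is nonnegative and uniformly bounded on the unit ball. Indeed, the new argument stays in the ball, and odd powers of the square root vanish because $\xi$ is symmetric.

Second, its mean under $\pi_m$ equals $\mathbb E_{\pi_m}\Phi$ for every value of $\mathcal O_t$. Indeed, if $S\sim\pi_m$, then $(S,\sqrt{1-\|S\|^2}\,\xi)\sim\pi_{m+1}$, and any fixed $m\times(m+1)$ matrix with orthonormal rows maps $\pi_{m+1}$ to $\pi_m$.

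*One true step.* Condition on the past and on $(z_t,\varrho_t)$, and suppose $\mathcal G_t$ holds. Write $\Phi_t(\mathcal O_t,S_t)=F_{y_t}(\xi_t)$. For each fixed $y$, $F_y$ is a polynomial of degree at most $4q\le n/100$ that is nonnegative on $[-1,1]$.

The set $\Xi_y$ of values of $\xi_t$ that produce the label $y$ is an arithmetic progression with spacing $2\pi/\Omega_t$. Changing variables and applying Lemma 12,

$$\mathbb EF_{y_t}(\xi_t)=\frac1{2\pi}\int_0^{2\pi}\frac{2\pi}{\Omega_t}\sum_{s\in\Xi_y}(F_y\varpi)(s)\,dy\le\frac{1+e^{-n/20}}{2\pi}\int_0^{2\pi}\mathbb EF_y(\xi)\,dy .$$

Averaging over $(z_t,\varrho_t)$ and using nonnegativity, we obtain

$$\mathbb E\big[\Phi_t(\mathcal O_t,S_t);\mathcal G_t\big]\le(1+e^{-n/20})\,\mathbb E\big[\Phi_{t-1}(\mathcal O_{t-1},S_{t-1});\mathcal G_{t-1}\big].$$

Since $S_0\sim\pi_m$ is independent of the seed, iterating gives

$$\Pr(\mathcal G_{t^*}\text{ and }S_{t^*}\text{ unsafe})\le4^q\cdot e\cdot(4e)^{-q}=e^{1-q}.$$

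Also $\Pr(\varrho_t^2<n/2)\le e^{-n/16}$. A union bound over $0\le t^*\le e^{cn}$, with $c$ small, proves the distance bound.

*The loss.* For a fresh $x$, the conditional law of $\langle u,x\rangle$ given $W_tx$ is Gaussian with variance at least $n/2$. Modulo $2\pi$, its density relative to the uniform law is within $2\sum_{j\ge1}e^{-j^2n/4}\le3e^{-n/4}$ of $1$. The same holds without conditioning. So the conditional law of the label is at least $1-6e^{-n/4}$ times its marginal law, which gives the bound on $\mathcal L_t$. ∎

**Proof of (b).** Put $\varkappa(v)=e^{-\|v\|^2/2}$. For every $w$,

$$2\,\mathbb E[y\sin\langle w,x\rangle]=\varkappa(u-w)-\varkappa(u+w),$$

$$2\,\mathbb E[y\cos\langle w,x\rangle\,x]=\varkappa(u-w)(u-w)+\varkappa(u+w)(u+w).$$

We first find $w\in\operatorname{Row}Q_0$ with $\varkappa(u-w)\ge e^{-10n}$. If $n>d/20$, take $w=0$.

Otherwise keep $W_t=Q_0$, and take a $1$-net of the ball of radius $\sqrt d$ in its row span, of size at most $(3\sqrt d)^d$. By Markov's inequality, $\operatorname{dist}(u,\operatorname{Row}Q_0)^2\le10n$ with probability $0.9$. Some net point then has $\|u-w\|^2\le11n$ and $\|u+w\|^2\ge d\ge20n$, so $\mathbb E[y\sin\langle w,x\rangle]\ge e^{-6n}/4$.

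By Hoeffding's inequality, $O(e^{12n}d\log d)$ samples estimate this correlation within $e^{-6n}/16$ at all net points, with probability $0.9$. The empirical maximizer satisfies $\varkappa(u-w)\ge e^{-6n}/4\ge e^{-10n}$.

Store $w$ in one row. In another row, average $y\cos\langle w,x\rangle\,x$ over $\lceil40de^{20n}\rceil$ fresh samples. The mean is $au+bw$ with $a\ge e^{-10n}/2$. By Markov's inequality, the error has norm at most $e^{-10n}/2$ with probability $0.9$. So $u$ is within distance $1$ of the span of the two rows. ∎

### D.2 Information Exponent: Proof of Theorem 5

Let $T=\lfloor c\,d\,r^{4-2k}\rfloor\le d^k$, so the logarithm in Theorem 1 is $O(L)$. Condition on $\mathcal F_{t-1}$, and suppose $\rho_{t-1}\le r$. Put $P=P_{W_{t-1}}$ and $z=Px$. For any $v$ and unit $e$, the variables in Definition 1 have the form

$$a=y\,b(z),\qquad\zeta=\langle e,x\rangle,$$

for some function $b$. We apply Lemma 7 conditionally on $z$, where $b(z)$ is a constant and cancels.

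Call $z$ *good* if $\langle e,z\rangle^2\le C_1L$ and $\mathbb E[y^2\mid z]\ge v_0/2$. Given $z$, the vector $Ux$ is Gaussian with mean $Uz$ and a fixed covariance that is at least $\frac34I$. By Pinsker's inequality, $z\mapsto\mathbb E[y^2\mid z]$ is therefore $r$-Lipschitz on $\operatorname{Row}W_{t-1}$. Gaussian concentration gives

$$\Pr(z\text{ is not good})\le2e^{-C_1L/2}+e^{-v_0^2/(8r^2)}\le d^{-2k}/2,$$

for $C_1$ large and $c$ small.

For good $z$ with $b(z)\ne0$, Lemma 7(a) applies with $A=|b(z)|$, $\kappa=2/v_0$, squared sub-Gaussian constant $16C_1L$, and $\Gamma=C_2L\ge2$. If $b(z)=0$, the integrand equals $1$. For $z$ that is not good, use $a\zeta-\Gamma a^2\le\zeta^2/(4\Gamma)$ and Cauchy–Schwarz. Together these give

$$\mathbb E_t\exp(a\zeta-\Gamma a^2)\le1+\frac{C_3}\Gamma\big\|\mathbb E[y\zeta\mid z]\big\|_{L_2}^2+d^{-k}.$$

Write $\mathbb E[y\mid x]=\sum_{j\ge k}F_j$, with $F_j\in\mathcal H_j(U)$ and $\|F_j\|_{L_2}\le1$. Integration by parts in $(I-P)x$ gives

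$$\mathbb E[F_j\zeta\mid z]=\langle e,z\rangle\,\mathbb E[F_j\mid z]+\mathbb E\big[\langle(I-P)e,\nabla F_j\rangle\mid z\big].$$

By (H1)–(H3),

$$\big\|\mathbb E[y\zeta\mid z]\big\|_{L_2}\le\sum_{j\ge k}\big(\sqrt{2j+1}\,r^j+\sqrt j\,r^{j-1}\big)\le C_4r^{k-1}.$$

Hence $J_t\le C_5r^{2k-2}/\Gamma+d^{-k}\le X/T$, for $c$ small and $C$ large. Theorem 1 and the induction after its proof give $\rho_t\le r$.

Finally, (H1) gives $\|\mathbb E[y\mid W_tx]\|_{L_2}\le r^k$, and the loss bound follows by Cauchy–Schwarz. ∎

### D.3 Arbitrary Losses: Proof of Theorem 6

For $C$ large, the condition $r_0\le1/2$ implies $m\le d/2$, $n\ge6p+7$ and $d^{-1/2}\le r\le1/2$. Lemma 10 in case (a), and Lemma 11 in case (b), give $\Psi(r)^2\le C_1r^{2k-2}$.

Take $T=\lfloor c\,d\,r^{4-2k}/L\rfloor\le d^k$. The logarithmic factor of Theorem 3 is $L'\le C_2L$, so

$$L'\big(m+L'+T\Psi(r)^2\big)\le C_2^2L(m+L)+C_1C_2\,c\,dr^2\le\big(C_2^2/C+C_1C_2\,c\big)\,dr^2 .$$

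For $C$ large and $c$ small, Theorem 3 applies and gives both conclusions. ∎
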